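# BEYOND CONTINUITY: ONE FINITE-DIMENSIONAL GEOMETRY FOR PIECEWISE-AFFINE PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a world with walls, contacts, and resets be predicted exactly by a Lipschitz model of finite width? We prove that it can whenever finitely many actions act by piecewise-affine maps with semialgebraic pieces and algebraic coefficients. The maps may be discontinuous and non-invertible, and the states may fill $\mathbb R^d$. Dimension $5d$ suffices at some finite gain, and a finite dimension suffices at every gain above one. For rational polyhedral systems, the encoder need not depend on the dynamics: a single injection $\mathbb R^d\to\mathbb R^{5d}$ makes all of them Lipschitz. At fixed state dimension and gain, their worst-case realization dimension is proportional to the bit length of the coefficients. Smoothness of the walls cannot replace algebraicity: four rational rotations inside one smooth, strictly convex wall have no finite-dimensional realization at any gain.

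## 1 INTRODUCTION

Guarantees for latent world models commonly assume Lipschitz transitions (Asadi et al., 2018; Gelada et al., 2019). Navigation and contact violate this assumption in physical coordinates. Of two arbitrarily close states, one may clear a corner while the other is blocked. The assumption can then hold exactly only if the encoder removes the discontinuity.

Anonymous (2026) measure the cost of regularity by the *predictive realization dimension*, the least dimension of an injective encoding in which every action meets a given Lipschitz bound. They certify that walls raise this dimension in $8\times8$ mazes. Their general upper bounds grow with the number of states, so they do not say whether a walled system with a continuum of states has any realization. We ask: do walls cost only finitely many dimensions?

An encoder must separate the two sides of each wall, and of each preimage of a wall under a sequence of actions. With several actions there are exponentially many preimages. They can be dense, and arbitrarily many can cross at one point. Figuring out which states to separate is easy. The difficulty is to fit all these separations, at all scales, into one finite-dimensional space.

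We do this for piecewise-affine systems with algebraic data. The main step is a metric on directions in $\mathbb R^n$ that separates the sides of every rational hyperplane, makes every integer matrix Lipschitz, and still has small covers at every location and scale.

Our contributions are:

- We construct one encoder $\mathbb R^d\to\mathbb R^{5d}$ in which every rational polyhedral piecewise-affine map is Lipschitz (Theorem 2).
- We prove that every algebraic piecewise-affine system with finitely many actions has finite realization dimension at every gain above one. For polyhedral systems, the bound is polynomial and has optimal dependence on bit length (Theorem 3 and Proposition 12).
- We show that a single smooth convex wall can force infinite dimension at every gain (Theorem 13).

## 2 RELATED WORK

**Latent dimension and regularity.** The definition we study is due to Anonymous (2026). For systems with $N$ states, they show that the worst-case dimension is $N-1$ at gain one and $\Theta_L(\log N)$ at fixed gain $L>1$. Kuang et al. (2026) approximate Lipschitz dynamics by linear dynamics on one-hot codes, whose dimension diverges as the error vanishes. Our realizations are exact on a continuum, and the original dynamics need not be continuous.

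**Continuous representations of hybrid systems.** A hybrid flow can be made continuous by gluing each guard to its reset image (Simić et al., 2005). Teng et al. (2025; 2026) use gluing to obtain continuous latent vector fields, with an embedding theorem in dimension above twice the state dimension. Gluing identifies distinct states, so decoding is discontinuous. We treat discrete-time maps with several actions and possibly singular resets. We keep all states distinct and obtain Lipschitz predictors and decoders.

**Cutting and discounting.** Inserting gaps along orbits goes back to Denjoy (1932). Averaging a measure over words makes a countable group of circle homeomorphisms Lipschitz (Deroin et al., 2007). These constructions stay finite-dimensional because of the order on the circle. Bisimulation metrics discount future distinctions on general state spaces (Ferns et al., 2004), but carry no bound on Euclidean dimension.

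**Arrangements, lattices, and embeddings.** Recording a direction normal to every subspace of an arrangement is the idea behind wonderful models (De Concini & Procesi, 1995). We do so for all rational subspaces at once. Our flag argument uses a Liouville-type integrality estimate and is related in spirit to the flags of sublattices of Kleinbock & Margulis (1998). The passage to coordinates adapts established snowflake embeddings (Assouad, 1983; Abraham et al., 2008; Naor & Neiman, 2012) and their near-isometric versions (Gottlieb & Krauthgamer, 2011; Bartal et al., 2011). We prove the two variants we need. The new ingredients are the metric and its covering bound.

## 3 REALIZATION OF PIECEWISE-AFFINE SYSTEMS

### 3.1 Setup, definition, and main results

A system consists of a set $\mathcal X\subseteq\mathbb R^d$ and maps $T_a:\mathcal X\to\mathcal X$, one for each action. Unmarked norms are Euclidean or operator norms, and $C$ denotes absolute constants. The dimension $d_{\rm PR}(T;L)$ is the least $m$ for which an injection $\phi:\mathcal X\to\mathbb R^m$ has gain at most $L$:

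$$\|\phi(T_ax)-\phi(T_ay)\|\le L\|\phi(x)-\phi(y)\|\qquad\text{for all }a,x,y.$$

It is $+\infty$ if there is no such $m$. Each induced latent map extends to an $L$-Lipschitz predictor on all of $\mathbb R^m$ (Kirszbraun, 1934).

**Definition 1 (Piecewise-affine maps).** *A map $f:\mathcal X\to\mathbb R^d$ is piecewise affine if there are finitely many polynomials, called walls, such that $f$ agrees with one affine branch on each set of states where the walls have prescribed signs in $\{-,0,+\}$.*

- *It is algebraic if all walls and branches have real algebraic coefficients.*
- *It is polyhedral of height $H$ if the walls are affine, each branch is $(Mx+b)/q$ with $q\ge1$, and all wall coefficients and entries of $M,b,q$ are integers of absolute value at most $H$.*

No continuity, invertibility, or transversality is assumed. The polyhedral class includes blocked moves in rational polygonal mazes and networks of ReLU and threshold units with rational weights. It also includes well-posed linear complementarity and mixed logical models with rational data and a fixed rational input (Heemels et al., 2001). The algebraic class further allows curved obstacles and rotations by rational multiples of $\pi$.

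**Theorem 2 (Universal encoder).** *For every $d\ge1$ there is a bounded injection $\phi:\mathbb R^d\to\mathbb R^{5d}$ such that, for every $H\geq1$, every polyhedral map $f$ of height $H$ satisfies*

$$\|\phi(f(x))-\phi(f(y))\|\le(2dH)^{Cd^3}\|\phi(x)-\phi(y)\|$$

*throughout its domain. The encoder is continuous almost everywhere, and $\phi^{-1}$ is Lipschitz on the image of each bounded set.*

Lipschitz maps do not increase Hausdorff dimension, so any encoder with such an inverse needs at least $d$ coordinates. The dimension is therefore optimal up to the factor five.

**Theorem 3 (Finite dimension at every gain above one).** *Let $T$ have finitely many actions, each algebraic piecewise affine. Then $d_{\rm PR}(T;L)\le5d$ for some finite $L$, and $d_{\rm PR}(T;L)<\infty$ for every $L>1$. If all actions are polyhedral of height $H$, then for $0<\varepsilon\le1$,*

$$d_{\rm PR}(T;1+\varepsilon)\le C\,d^4\log(2dH)\,\varepsilon^{-3}\log^4(2/\varepsilon).\tag{1}$$

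*The encoders can be chosen on all of $\mathbb R^d$ with the continuity and decoding properties of Theorem 2.*

The numbers of states, walls, and actions do not enter (1). At $\varepsilon=1/t$, a latent error of at most $\xi$ per step accumulates to at most $et\xi$ over $t$ steps. Linear error growth over a horizon thus costs only polynomial width.

### 3.2 Why separating the walls is not enough

A first attempt assigns weight $\|v\|^{-s}$ to each integer wall $v\cdot(1,x)$, for a fixed $s>0$. The distance between two states is the largest weight of a wall on which their signs differ.

This fails in the plane. The lines $qx_2-1=ix_1$, for $0\le i\le q$, meet at $(0,1/q)$. Apart from $x_1=0$, every integer line through that point has $\|v\|\ge q$. Choose a state very near the point in each of the $q$ sectors between these lines in $x_1>0$. All mutual distances lie in $[(2q)^{-s},q^{-s}]$. Since $q$ is arbitrary, this metric has no bi-Lipschitz embedding in finite dimension.

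The remedy is to record the *direction* from the intersection point, with much greater weight than any line through it. The sectors then lie along a curve. We apply this idea to every rational subspace, with weights that increase with codimension. Singular maps require a further correction, because pulling back a subspace can lower its codimension and hence its weight.

## 4 ONE METRIC FOR ALL INTEGER MATRICES

We define the metric, bound its covers, and then convert it to coordinates. Fix $n\ge2$, and set

$$\delta=(6n)^{-50},\qquad Q=4/\delta.$$

### 4.1 Probes, witnesses, and weights

Write $\pi(a)=a/\|a\|$, with $\pi(0)=0$, and let $P_V$ be the orthogonal projection onto $V$. For $a\ne0$,

$$\|\pi(a)-\pi(b)\|\le2\|a-b\|/\|a\|.\tag{2}$$

Let $\operatorname{pdet}M$ be the product of the nonzero singular values of $M$, with empty product one. A subspace of $\mathbb R^n$ is *$R$-rational* if it is spanned by integer vectors of length at most $R$.

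A *probe* is a pair $(G,R)$, where $R\ge Q$ is real and $G$ is a real $n\times n$ matrix with $\|G\|\le1$ and $R$-rational row space. It compares two vectors through

$$\Delta_G(x,y)=\|\pi(Gx)-\pi(Gy)\|\le2.$$

When $G=P_V$, we write $V$ in place of $G$. Integrality enters through the following estimates, proved in Appendix A.

**Lemma 4 (Integer estimates).** *Let $R\ge Q$, and let $h$ be a nonzero integer $n\times n$ matrix.*

*(a) If $V=U_1+\dots+U_l$ and each $U_j$ is $R$-rational, then $\|P_Vy\|\le R^{2n}\max_j\|P_{U_j}y\|$ for all $y$.*

*(b) Every probe $(G,R)$ satisfies $R^{-2n}\operatorname{pdet}G\le\operatorname{pdet}(Gh)\le\|h\|^n$.*

*(c) The subspace $(\operatorname{im}h)^\perp$ is $(Q\|h\|)^n$-rational.*

A *witness* for a nonempty set $S\subseteq\mathbb R^n\setminus\{0\}$ is an integer $n\times n$ matrix $h$ with $S\subseteq\operatorname{im}h$. Its cost is $c(I)=1$ for the identity and $c(h)=(Q\|h\|)^{16n^3}$ otherwise. Define

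$$
\begin{aligned}
F(G,R,h)&=c(h)\,R^{\,7n\operatorname{rank}(Gh)-20n^2}\operatorname{pdet}(Gh),\\
w_S(G,R)&=\min\{F(G,R,h):h\text{ is a witness for }S\},\\
\rho(x,y)&=\sup_{(G,R)}w_{\{x,y\}}(G,R)\,\Delta_G(x,y).
\end{aligned}\tag{3}
$$

The rank term favors intersections over individual walls. The witnesses reduce this advantage for vectors in a simple rational subspace, which is where a singular map sends them. The value $\rho(x,y)$ is unchanged by positive rescaling of either argument.

If $F(G,R,h)\le F(G,R,I)$, Lemma 4(b) gives $c(h)\le R^{7n^2+2n}\le R^{8n^2}$. The minimum in (3) is therefore attained, and

$$\text{every minimizer }h\ne I\text{ satisfies }(Q\|h\|)^n\le R^{1/2}.\tag{4}$$

Taking $h=I$ for the upper bound and using Lemma 4(b) for the lower bound gives

$$w_S(G,R)\le R^{-13n^2},\qquad w_S(V,R)\ge R^{-21n^2}.\tag{5}$$

In particular, $\rho\le1$. If $v$ is an integer vector and $R\ge\max\{Q,\|v\|\}$, the probe $V=\mathbb Rv$ shows that

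$$\operatorname{sign}(v\cdot x)\ne\operatorname{sign}(v\cdot y)\quad\Longrightarrow\quad\rho(x,y)\ge R^{-21n^2}.\tag{6}$$

Enlarging $S$ can only increase $w_S$. The next lemma rests on the fact that any increase is detected by a wall of larger weight.

**Lemma 5 (Consistent weights).** *The function $\rho$ is a pseudometric on $\mathbb R^n\setminus\{0\}$. For every probe and all $y,z\in S$,*

$$w_S(G,R)\,\Delta_G(y,z)\le\operatorname{diam}_\rho S.\tag{7}$$

*Proof.* Fix a probe and omit it from the notation. Suppose $S_0\subseteq S$ and $w_{S_0}<w_S$. A minimizing witness $h$ for $S_0$ then misses some $u\in S$, so $h\ne I$. By (4) and Lemma 4(c), some integer vector of length at most $R^{1/2}$ is orthogonal to $S_0$ but not to $u$. Also $R^{1/2}\ge Q$. Equations (5) and (6) give

$$\rho(y,u)\ge R^{-21n^2/2}\ge2w_S\qquad\text{for every }y\in S_0.\tag{8}$$

For (7), take $S_0=\{y,z\}$. If the weights agree, use (3). Otherwise use (8) and $\Delta\le2$.

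For the triangle inequality, take $S=\{x,y,z\}$. If $w_{\{x,y\}}<w_S$, then (8) gives $w_{\{x,z\}}\Delta(x,z)\le\rho(y,z)$. If $w_{\{y,z\}}<w_S$, the same quantity is at most $\rho(x,y)$. Otherwise both weights equal $w_S\ge w_{\{x,z\}}$, and the triangle inequality for $\Delta$ applies. Take the supremum over probes. □

**Proposition 6 (Integer matrices are Lipschitz).** *If $A$ is an integer $n\times n$ matrix and $Ax,Ay\ne0$, then*

$$\rho(Ax,Ay)\le(Q\|A\|)^{26n^3}\rho(x,y).$$

*Proof.* Put $a=\|A\|\ge1$. For a probe $(G,R)$, the pair $(G',aR)$ with $G'=GA/a$ is a probe, and $\Delta_G(Ax,Ay)=\Delta_{G'}(x,y)$. If $h$ witnesses $\{x,y\}$, then $Ah$ witnesses $\{Ax,Ay\}$, and $c(Ah)\le(Qa)^{16n^3}c(h)$. With $k=\operatorname{rank}(GAh)$,

$$\frac{F(G,R,Ah)}{F(G',aR,h)}=\frac{c(Ah)}{c(h)}\,a^{20n^2-7nk+k}\le(Qa)^{26n^3}.$$

Minimize over $h$ and take the supremum over probes. □

### 4.2 From integrality to small covers

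Fix $r>0$ and a nonempty set $S$ of $\rho$-diameter at most $r$. The number of probes that matter on $S$ is unbounded as $r\to0$. We show that they reduce to at most $n$ families, each controlled by a single seminorm.

Let $K_R$ be the span of the integer vectors of length at most $R$ that are orthogonal to $S$. Call a projection probe $(V,R)$ *saturated* if $K_R\subseteq V$. Appendix B proves that these probes dominate all others and retain the advantage of higher rank.

**Lemma 7 (Saturation).**

*(a) Let $(G,R)$ be a probe with row space $U$, and put $V=U+K_R$. Then for all $y,z\in S$,*

$$w_S(G,R)\Delta_G(y,z)\le2w_S(V,R)\Delta_V(y,z).$$

*(b) If $(U,R)$ and $(V,R)$ are saturated and $U\subsetneq V$, then $w_S(V,R)\ge R^{4n}w_S(U,R)$.*

Let $\mathcal U$ consist of the subspaces $U$, not orthogonal to $S$, for which some saturated probe $(U,R)$ has $w_S(U,R)\ge r/Q$. This collection is finite by (5). Say that $U$ *tracks* $V$ if there is a constant $c_U>0$ with

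$$\tfrac12c_U\|P_Vy\|\le\|P_Uy\|\le2c_U\|P_Vy\|\qquad\text{for all }y\in S.$$

**Lemma 8 (A short flag).** *The collection $\mathcal U$ can be partitioned into at most $n$ classes, such that the members of each class track a common subspace.*

*Proof.* Let $V$ be the sum of the subspaces not yet assigned to a class. Form a class from those that track $V$. It suffices to show that the remaining subspaces have a strictly smaller sum, since we can then repeat at most $n$ times.

Suppose instead that remaining subspaces $U_1,\dots,U_l$ span $V$. Each is proper in $V$, because $V$ tracks itself. Choose saturated probes $(U_j,R_j)$ of weight at least $r/Q$, ordered so that $R=R_1$ is largest. Then $(V,R)$ is saturated, and Lemma 7(b) gives

$$w_S(V,R)\ge R^{4n}r/Q\ge R^{3n}r.$$

By (7), the vectors $u_y=\pi(P_Vy)$, for $y\in S$, are within $R^{-3n}$ of one another. One is a unit vector, so all are.

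Fix $x\in S$. Lemma 4(a) supplies an index $j$ with $c:=\|P_{U_j}u_x\|\ge R^{-2n}\ge2R^{-3n}$. Hence $\|P_{U_j}u_y\|\in[c/2,2c]$ for all $y\in S$. Thus $U_j$ tracks $V$, a contradiction. □

Within a class, all the directions $\pi(P_Uy)$ have comparable normalizing factors. A bounded number of linear tests therefore refines them simultaneously, however large the class is. Appendix B carries out this step and obtains the covering bound.

**Proposition 9 (Uniform refinement).** *For every set $S$ of $\rho$-diameter at most $r$, there are at most $33n^4Q$ real linear forms with the following property. If $y,z\in S$ have the same signs under all these forms, then $\rho(y,z)\le\delta r$.*

These forms serve only to count covering sets. They are not added as walls, so their preimages need not be resolved.

### 4.3 From covers to Euclidean realizations

Appendix C proves the following two embedding lemmas. The first keeps the dimension small, and the second lowers the gain.

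**Lemma 10 (Coordinates from covers).** *Let $(X,\sigma)$ be a metric space of diameter at most one, and let $\delta\le1/2$. Suppose that, for all $r>0$, every subset of diameter at most $r$ is covered by at most $\delta^{-1.1d}$ sets of diameter at most $\delta r$. Then some $\phi:X\to\mathbb R^{5d}$ satisfies*

$$\sigma(x,y)^{1/2}\le\|\phi(x)-\phi(y)\|\le\delta^{-Cd}\sigma(x,y)^{1/2}.$$

**Lemma 11 (Near-isometric snowflake).** *Let $0<\eta\le1/4$, $\ell=\log_2(m/\eta)$, and $0<\alpha\le\eta/\ell^2$. There is a map $\Phi:\mathbb R^m\to\mathbb R^{m'}$ with $m'\le Cm\alpha^{-1}\eta^{-2}\log^2(1/\eta)$ and*

$$(1-C\eta)\|x-y\|^\alpha\le\|\Phi(x)-\Phi(y)\|\le(1+C\eta)\|x-y\|^\alpha.$$

We also use the sign-pattern bound: $J\ge d$ real polynomials of degree at most $e\geq1$ in $d$ variables realize at most $(50eJ/d)^d$ sign vectors in $\{-,0,+\}^J$ (Pollack & Roy, 1993; Matoušek, 2002, Theorem 6.2.1). For $d=1$, this follows by counting roots.

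*Proof of Theorems 2 and 3.* **Features.** Let $\mathbb K\subset\mathbb R$ be the number field generated by all coefficients, with rational basis $1=\theta_1,\dots,\theta_k$. Let $e\ge1$ bound the degrees of the walls. Let $\Psi:\mathbb R^d\to\mathbb R^n$ list all products $\theta_ix^\beta$ with $|\beta|\le e$, starting with $(1,x)$. Note that $n\ge\max\{e,d+1\}$. In the polyhedral case, take $\Psi(x)=(1,x)$, which does not depend on the system.

The coordinates of $\Psi$ form a rational basis for the polynomials over $\mathbb K$ of degree at most $e$. After clearing denominators, each wall is a positive multiple of $v\cdot\Psi$ for an integer vector $v$. Likewise, for each branch $g$, the map $\Psi\circ g$ is a positive multiple of $A\Psi$ for an integer matrix $A$. Let $B\ge1$ bound the norms of these vectors and matrices. At height $H$, we may take $B=nH$.

**Metric.** Put $\sigma(x,y)=\rho(\Psi(x),\Psi(y))$. The probe $(I,Q)$ gives

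$$\sigma(x,y)\ge Q^{-21n^2}\|\pi(\Psi(x))-\pi(\Psi(y))\|,\tag{9}$$

so $\sigma$ is a metric. Every action $f$ satisfies

$$\sigma(f(x),f(y))\le(QB)^{26n^3}\sigma(x,y).$$

If $x,y$ have the same wall signs, this is Proposition 6. Otherwise it follows from (6) and $\sigma\le1$.

**Dimension.** Compose the forms of Proposition 9 with $\Psi$. The resulting polynomials realize at most

$$(50n\cdot33n^4Q)^d=(6600n^5/\delta)^d\le\delta^{-1.1d}$$

sign vectors. Lemma 10 therefore gives a bounded injection $\phi:\mathbb R^d\to\mathbb R^{5d}$ with gain at most $\Lambda=\delta^{-Cd}(QB)^{13n^3}$. In the polyhedral case, $\phi$ depends only on $d$, and $\Lambda\le(2dH)^{Cd^3}$.

**Decoding and continuity.** The state is recovered from $u=\pi(\Psi(x))$ as $(u_2,\dots,u_{d+1})/u_1$. On bounded sets, $u_1$ is bounded away from zero. Equation (9) and $\sigma\le\sigma^{1/2}$ then show that $\phi^{-1}$ is Lipschitz there.

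For almost every $x$, no nonzero integer vector is orthogonal to $\Psi(x)$. At such a point, $\pi(P_V\Psi(\cdot))$ is continuous for every rational $V$. By Lemma 7(a) and (5),

$$\sigma(x,y)\le2\sup_{(V,R)}R^{-13n^2}\Delta_V(\Psi(x),\Psi(y)).$$

For each $R$ there are only finitely many $R$-rational subspaces, so this tends to zero as $y\to x$. Theorem 2 follows.

**Gain reduction.** Apply Lemma 11 with $m=5d$, with $\eta$ a sufficiently small constant multiple of $\varepsilon$, and with $\alpha=\eta/(\ell^2+\log\Lambda)$. The encoder $\Phi\circ\phi$ has gain at most

$$\frac{1+C\eta}{1-C\eta}\Lambda^\alpha\le1+\varepsilon.$$

Its dimension is finite and, in the polyhedral case, satisfies (1). The map $\Phi$ is continuous, and its inverse is Lipschitz on bounded sets, so the other properties are preserved. □

## 5 LIMITS OF FINITE-DIMENSIONAL REALIZATION

The lower bounds in this section apply to all injective encoders, with no assumption of measurability or regular decoding. We use the volume bound: a ball of radius $M$ in $\mathbb R^m$ contains at most $(1+2M/s)^m$ points at mutual distances at least $s$.

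### 5.1 The price of a prescribed gain

For an integer $H\ge2$, consider two actions on $[0,1)^d$:

$$T_1(x)=Hx-\lfloor Hx\rfloor,\qquad T_2(x)=\lfloor Hx\rfloor/H.$$

Both are polyhedral of height $H$. Suppose $\phi$ realizes them in $\mathbb R^m$ with gain $L\ge1$. Let $c>0$ be the least distance between the codes of the finitely many values of $T_2$.

The word $T_2T_1^{i-1}$ reads the $i$-th base-$H$ digit of each coordinate. States in different $H$-adic cubes of side $H^{-t}$ therefore have codes at least $cL^{-t}$ apart. For some $M$, the set $\{x:\|\phi(x)\|\le M\}$ has outer measure $\mu>0$, so it meets at least $\mu H^{dt}$ such cubes. Hence $\mu H^{dt}\le(1+2ML^t/c)^m$. Letting $t\to\infty$ completes this standard entropy argument.

**Proposition 12 (Bit length forces dimension).** *This system has $d_{\rm PR}(T;1)=\infty$ and $d_{\rm PR}(T;L)\ge d\log H/\log L$ for $L>1$. Together with (1), the worst-case dimension at height $H$ is therefore $\Theta_{d,L}(\log H)$ for fixed $d$ and $L>1$.*

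Some restriction on the action family is also necessary. On $[0,1]$, the actions $x\mapsto\mathbf 1[x\ge a]$, for all rational $a\in(0,1)$, force every two codes to be at least $\|\phi(1)-\phi(0)\|/L$ apart. No Euclidean space contains an uncountable set with this property.

### 5.2 A smooth wall with infinite dimension

Identify the plane with $\mathbb C$, and put $\zeta_1=(3+4i)/5$ and $\zeta_2=(5+12i)/13$. Given an arena $\Omega\ni0$, define four actions on $\Omega$ by

$$T_\zeta(z)=\begin{cases}\zeta z,&\zeta z\in\Omega,\\0,&\text{otherwise},\end{cases}\qquad\zeta\in\{\zeta_1^{\pm1},\zeta_2^{\pm1}\}.\tag{10}$$

Theorem 3 applies whenever $\Omega$ is semialgebraic with algebraic coefficients. A smooth wall, however, can touch a circle in an arbitrary closed set. The rotations move states along a copy of $\mathbb Z^2$ on that circle, and the contact points can write arbitrary patterns into it. Appendix D uses these patterns to exclude every finite dimension.

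**Theorem 13 (Smoothness does not suffice).** *There is a bounded open convex set $\Omega$, with $C^\infty$ boundary of positive curvature, for which (10) has $d_{\rm PR}(T;L)=\infty$ for every finite $L$.*

## 6 DISCUSSION AND CONCLUSION

Algebraic walls cost finitely many dimensions, even when their preimages are dense and the dynamics is singular. For rational polyhedral systems, one geometry of dimension $5d$ serves every environment. Yet the same affine branches can require infinite dimension behind a smooth convex wall. Finite realizability therefore depends on how complex the walls are, in a way that smoothness and convexity do not measure.

**Scope and limitations.** These are existence results for exact, deterministic, discrete-time prediction. We do not show that the encoder can be learned or evaluated efficiently, and the constants are large. The encoder is discontinuous, as it must be when discontinuous dynamics is reproduced by a continuous predictor and decoder. The gain bound thus controls errors introduced in the latent space. It does not control perturbations of the physical state.

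**Beyond affine branches.** The proof needs a finite-dimensional feature space on which all branches act by rational matrices. It does not settle arbitrary transcendental coefficients, or polynomial branches whose degrees grow under composition. Whether every semialgebraic system with finitely many actions has a finite-dimensional realization is left open.

## AI USE STATEMENT

An AI system developed the arguments and wrote this manuscript. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

No claim depends on computation. Sections 4–5 and Appendices A–D contain the proofs.

## A INTEGER ESTIMATES

We use three facts about volumes.

1. An integer matrix of rank $k$ has $\operatorname{pdet}\ge1$, because $\operatorname{pdet}^2$ is the sum of the squares of its $k\times k$ minors.
2. If $N$ has image $E$ and $M$ is injective on $E$, then $\operatorname{pdet}(MN)=\operatorname{pdet}(M|_E)\operatorname{pdet}N$.
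3. If $\|M\|\le1$ and $E\subseteq(\ker M)^\perp$, then $\operatorname{pdet}(M|_E)\ge\operatorname{pdet}M$. Indeed, extend an orthonormal basis of $E$ to one of $(\ker M)^\perp$. Each added image vector has length at most one and cannot increase the volume.

*Proof of Lemma 4.* (a) Choose a basis $v_1,\dots,v_k$ of $V$ among the short integer generators of the $U_j$. Its parallelepiped has volume at least one, and each facet has volume at most $R^{k-1}$. The dual basis vectors $v_i^*\in V$ therefore have length at most $R^{k-1}$. Since $P_Vy=\sum_i(v_i\cdot y)v_i^*$,

$$\|P_Vy\|\le nR^n\max_j\|P_{U_j}y\|.$$

Now use $n\le R$.

(b) The upper bound follows from $\|Gh\|\le\|h\|$ and $\|h\|\ge1$. For the lower bound, assume $G\ne0$. Let the rows of $g$ be an integer basis of the row space $V$, each of length at most $R$. Put $E=\operatorname{im}(P_Vh)$. Facts 1 and 2 give

$$1\le\operatorname{pdet}(gh)=\operatorname{pdet}(g|_E)\operatorname{pdet}(P_Vh)\le R^{2n}\operatorname{pdet}(P_Vh).$$

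Facts 2 and 3 give $\operatorname{pdet}(Gh)\ge\operatorname{pdet}G\cdot\operatorname{pdet}(P_Vh)$.

(c) Let $k=\operatorname{rank}h$, and fix a nonsingular $k\times k$ submatrix. For each of the other $n-k$ rows, Cramer's rule gives an integer relation between that row and the chosen rows. Its coefficients are signed $k\times k$ minors, of absolute value at most $\|h\|^k$. These relations span $(\operatorname{im}h)^\perp$ and have length at most $\sqrt n\|h\|^n\le(Q\|h\|)^n$. □

## B SATURATION AND UNIFORM REFINEMENT

Applying (2) to $M\pi(a)$ and $M\pi(b)$ gives a comparison. If $\|M\|\le1$, $\|Ma\|\ge\theta\|a\|$, and $\|Mb\|\ge\theta\|b\|$, then

$$\theta\|\pi(Ma)-\pi(Mb)\|\le2\|\pi(a)-\pi(b)\|.\tag{B.1}$$

*Proof of Lemma 7.* In both parts, $(V,R)$ is saturated. Let $h$ attain $w_S(V,R)$, and put $W=\operatorname{im}h$. By (4) and Lemma 4(c), we have $\|h\|^n\le R$ and $W^\perp\subseteq K_R$.

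Let $U'$ be $R$-rational with $W^\perp\subseteq U'\subseteq V$. Then $P_{U'}h$ has image $U'\cap W$ and rank $\dim U'-\dim W^\perp$. If $U'\ne V$, Lemma 4(b) gives

$$F(U',R,h)\le R^{-7n}\|h\|^nR^{2n}F(V,R,h)\le R^{-4n}w_S(V,R).\tag{B.2}$$

Taking $U'=U$ proves (b).

For (a), take $U'=U+W^\perp$ and $E=U'\cap W$. On $W$, we have $P_{U'}=P_E$ and $G=GP_E$. Moreover, $G$ is injective on $E$: a vector in $E\cap\ker G$ belongs to $U'$ and is orthogonal to both $U$ and $W^\perp$. With $\theta=\operatorname{pdet}(G|_E)$, Fact 2 gives

$$F(G,R,h)=\theta F(U',R,h).$$

The singular values of $G|_E$ are at most one, so each is at least their product $\theta$. For $y,z\in S\subseteq W$, inequality (B.1) yields

$$w_S(G,R)\Delta_G(y,z)\le2F(U',R,h)\Delta_{U'}(y,z).$$

If $U'=V$, this is the claim.

Otherwise, use $V=U'+K_R$ and $S\perp K_R$. Lemma 4(a) gives $\|P_{U'}y\|\ge R^{-2n}\|P_Vy\|$ on $S$. By (B.1), $\Delta_{U'}\le2R^{2n}\Delta_V$ on $S$. Together with (B.2), this proves the claim with constant $4R^{-2n}\le2$. □

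*Proof of Proposition 9.* Assume $r>0$. For $U\in\mathcal U$, put $\eta_U=\sup_{y,z\in S}\Delta_U(y,z)$. We construct linear forms such that any $y,z\in S$ with equal signs satisfy

$$\Delta_U(y,z)\le2\eta_U/Q\qquad\text{for all }U\in\mathcal U.\tag{B.3}$$

Subspaces with $\eta_U=0$ may be discarded.

**One seminorm per class.** Fix a nonempty class from Lemma 8, tracking $V$. Choose $x\in S$ with $P_Vx\ne0$. For each member $U$, put $e_U=\pi(P_Ux)$ and $P'_U=P_U-e_Ue_U^\top$. Define a seminorm on $\mathbb R^n$ by

$$N(u)=\max_U\ c_U^{-1}\max\{\|P_Uu\|,\ \|P'_Uu\|/\eta_U\}.$$

For $y\in S$, the bound $\|\pi(P_Uy)-e_U\|\le\eta_U$ gives $\|P'_Uy\|\le\eta_U\|P_Uy\|$. Tracking then implies, for every member $U$,

$$N(y)\le2\|P_Vy\|\le4\|P_Uy\|/c_U.\tag{B.4}$$

**The forms.** An Auerbach basis of the normed space $\mathbb R^n/\ker N$ gives at most $n$ linear forms $\ell_i$ with

$$\max_i|\ell_i|\le N\le n\max_i|\ell_i|.$$

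Set $M=16nQ$, and take all forms $M\ell_i-q\ell_j$ with integer $|q|\le M$. Over all classes, there are at most $n^3(2M+1)\le33n^4Q$ forms.

Suppose $y,z\in S$ have equal signs. If all $\ell_i$ vanish on them, so does each $P_U$ in the class, and (B.3) holds. Otherwise, the signs determine a common index $j$ maximizing $|\ell_j|$, the sign of $\ell_j$, and each ratio $\ell_i/\ell_j$ to within $1/M$. The vectors $y'=y/|\ell_j(y)|$ and $z'=z/|\ell_j(z)|$ therefore satisfy

$$N(y')\ge1,\qquad N(y'-z')\le\kappa:=\frac1{16Q}.$$

**Refinement of each direction.** Put $a=P_Uy'/c_U$ and $b=P_Uz'/c_U$. By (B.4), $\|a\|\ge1/4$. By the definition of $N$,

$$b-a=\beta e_U+u,\qquad|\beta|\le\kappa,\quad\|u\|\le\kappa\eta_U.$$

Since $\|e_U-\pi(a)\|\le\eta_U$, the vector $b$ lies within $2\kappa\eta_U$ of $(\|a\|+\beta)\pi(a)$. Also $\|a\|+\beta\ge1/8$. Inequality (2) gives $\|\pi(a)-\pi(b)\|\le32\kappa\eta_U$, which is (B.3).

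**Conclusion.** For such $y,z$, every saturated probe satisfies

$$w_S(U,R)\Delta_U(y,z)\le2r/Q.$$

This is immediate if its weight is below $r/Q$ or if $U\perp S$. Otherwise it follows from (B.3) and (7). Lemma 7(a) and $w_{\{y,z\}}\le w_S$ now give $\rho(y,z)\le4r/Q=\delta r$. □

## C EUCLIDEAN EMBEDDINGS

The first proof follows the local-lemma approach of Abraham et al. (2008) and Naor & Neiman (2012), with randomly shifted distances as in Miller et al. (2013). We use the symmetric local lemma (Alon & Spencer, 2016). Suppose finitely many events, determined by independent variables, each have probability at most $p$ and share variables with at most $D$ events, themselves included. If $epD\le1$, they can all be avoided.

*Proof of Lemma 10.* Put $a=1.1d$. Iterating the hypothesis shows that, for $r'\le r$, a set of diameter at most $r$ contains at most $(r/(\delta r'))^a$ points at mutual distances greater than $r'$.

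Fix $\tau\le1/2$, to be chosen below, and put $t_j=\tau^{2j}$. For $j\ge1$, choose maximal sets $P_j$ and $Y_j$ with mutual distances greater than $t_j$ and $\tau t_j$, respectively. Both are finite. Each of the $5d$ coordinates of $f_j$ is an independent copy of

$$x\longmapsto\max_{p\in P_j}\bigl(\xi_p-\sigma(x,p)/t_j\bigr),$$

where the $\xi_p$ are independent and uniform on $[0,1]$.

This function is $t_j^{-1}$-Lipschitz and takes values in $[-1,1]$. Its value at $x$ depends only on points $p$ within $2t_j$ of $x$. There are at most $N=(4/\delta)^a$ of them, so the value lies in any given interval of length $s$ with probability at most $Ns$.

Set $\phi_j=\sum_{i=1}^j\tau^if_i$ and $\phi=\lim_j\phi_j$. In the maximum norm,

$$\operatorname{Lip}(\phi_j)\le2\tau^{-j},\qquad\|\phi-\phi_j\|_\infty\le2\tau^{j+1}.\tag{C.1}$$

Having fixed $f_1,\dots,f_{j-1}$, we choose $f_j$ so that

$$\|\phi_j(x)-\phi_j(y)\|_\infty>9\tau^{j+1}\quad\text{for }x,y\in Y_j\text{ with }4t_j<\sigma(x,y)\le7t_{j-1}.\tag{C.2}$$

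For each such pair, $f_j(x)$ and $f_j(y)$ are independent, so the failure probability is at most $(18N\tau)^{5d}$. Two pairs share variables only if an endpoint of one is within $4t_j$ of an endpoint of the other. Each pair therefore shares variables with at most

$$2\left(\frac8{\delta\tau}\right)^a\left(\frac{14}{\delta\tau^3}\right)^a$$

pairs. The product of these two bounds contains the factor $\tau^{5d-4a}=\tau^{0.6d}$. The local lemma thus applies for $\tau=\delta^{Cd}$, with $C$ sufficiently large.

Given distinct $x,y$, choose $j\ge1$ with $6t_j<\sigma(x,y)\le6t_{j-1}$. Their nearest points in $Y_j$ form a pair covered by (C.2). Using (C.1),

$$\|\phi(x)-\phi(y)\|_\infty\ge(9-4-4)\tau^{j+1}\ge\tfrac13\tau^2\sigma(x,y)^{1/2}.$$

Applying (C.1) at $j-1$ gives

$$\|\phi(x)-\phi(y)\|_\infty\le2\tau^{1-j}\sigma(x,y)+4\tau^j\le7\sigma(x,y)^{1/2}.$$

Pass to the Euclidean norm and rescale. □

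The second proof combines random trigonometric features, as in Bartal et al. (2011), with Assouad's periodic reuse of coordinates.

*Proof of Lemma 11.* Put

$$\lambda=2^{-\alpha},\qquad J=\lceil\alpha^{-1}\log_2(1/\eta)\rceil,\qquad\Sigma=\sum_{s=0}^{J-1}\lambda^{2s}.$$

Then $\lambda^J\le\eta$, $J\ge\ell$, and $\Sigma=\Theta(1/\alpha)$. Draw independent uniform vectors $\omega_{j,l}\in[-1,1]^m$, for $j\in\mathbb Z/J\mathbb Z$ and $1\le l\le N$. For $j\in\mathbb Z$, define

$$\psi_j(x)=N^{-1/2}\bigl(\exp(i2^j\omega_{j,l}\cdot x)-1\bigr)_{l\le N}\in\mathbb C^N.$$

The map $\Phi$ has $J$ orthogonal blocks. Each block is the sum of $\lambda^j\psi_j$ over one residue class modulo $J$. These sums converge because $\psi_j(0)=0$ and

$$\|\psi_j(x)-\psi_j(y)\|\le\min\{2,\ 2^jm\|x-y\|_\infty\}.\tag{C.3}$$

For $1/\eta\le\|u\|_\infty\le2/\eta$, consider

$$Z_k(u)=\frac1N\sum_{l=1}^N\sum_{s=0}^{J-1}\lambda^{2s}\cos(2^s\omega_{k+s,l}\cdot u).$$

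Each cosine has expectation $\prod_p\sin(2^su_p)/(2^su_p)$, of absolute value at most $\eta$. Hoeffding's inequality gives

$$\Pr(|Z_k(u)|>2\eta\Sigma)\le2\exp(-N\eta^2\Sigma/2).$$

The function $Z_k$ is $m2^J\Sigma$-Lipschitz in the maximum norm. The range of $u$ has a net of mesh $\eta/(m2^J)$ and size at most $2^{CmJ}$, and only $J$ values of $k$ are distinct. With $N=\lceil Cm\eta^{-2}\log(1/\eta)\rceil$, a union bound therefore gives a choice with $|Z_k(u)|\le3\eta\Sigma$ for all $k,u$.

For $x\ne y$, choose $k\in\mathbb Z$ so that $u=2^k(x-y)$ is in this range. Write

$$\lambda^{-k}(\Phi(x)-\Phi(y))=a+b+c,$$

where the three terms collect the scales $j<k$, $k\le j<k+J$, and $j\ge k+J$. Then

$$\|b\|^2=2\Sigma-2Z_k(u),\qquad\|c\|\le\frac{2\sqrt\Sigma\,\lambda^J}{1-\lambda^J}\le4\eta\sqrt\Sigma.$$

By (C.3), the block norms of $a$ sum to at most $2\sum_{s\ge1}2^{\alpha s}\min\{1,2^{\ell-s}\}=O(\ell)$. Each block of $b$ has norm at most two, so

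$$\bigl|\|a+b\|^2-\|b\|^2\bigr|=O(\ell^2)=O(\eta\Sigma).$$

Thus $\|a+b+c\|=(1+O(\eta))\sqrt{2\Sigma}$. Finally,

$$\lambda^k=(\|x-y\|/\|u\|)^\alpha=(1+O(\eta))\|x-y\|^\alpha.$$

Divide $\Phi$ by $\sqrt{2\Sigma}$. Its real dimension is $2NJ$. □

## D THE SMOOTH CONVEX WALL

*Proof of Theorem 13.* We have $\zeta_1=(2+i)/(2-i)$ and $\zeta_2=(3+2i)/(3-2i)$. By unique factorization in $\mathbb Z[i]$, the numbers $\zeta^k:=\zeta_1^{k_1}\zeta_2^{k_2}$, for $k\in\mathbb Z^2$, are distinct. Choose a unit complex number $z_0$ that is not among them, and put $z_k=\zeta^kz_0$. No $z_k$ equals one.

Call a site $k$ *even* or *odd* when both coordinates have that parity. We will declare certain odd sites to be holes.

**Placing the holes.** Fix a stage $j\ge1$. Since $\zeta_1^2$ is an irrational rotation, there is an integer $q$ such that every $q\times q$ lattice box contains an even site $k$ with $|z_k-1|<1/j$ and an odd site $o$ with $|\zeta^o-1|<1/j$.

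Put $t=2jq$. Choose one such odd site in each of the $t^2$ boxes tiling $[0,qt)^2$, and call the resulting set $O$. Take a square array of $2^{t^2}$ lattice blocks of side $2qt$, disjoint from the arrays of earlier stages. Index its blocks by the subsets $I\subseteq O$.

In the lower-left $q\times q$ box of block $I$, choose an even site $k_I$ with $|z_{k_I}-1|<1/j$. The holes in this block are exactly the sites $k_I+o$ with $o\in I$.

**The wall.** Stage $j$ creates finitely many holes, whose points lie within $2/j$ of one. Hence

$$Z=\{1\}\cup\{z_k:k\text{ is a hole}\}$$

is closed. Choose a smooth function $g\ge0$ on the unit circle with zero set $Z$, and put

$$\Omega=\{ru:|u|=1,\ 0\le r<1+\epsilon g(u)\}.$$

For small $\epsilon>0$, its boundary is smooth and has positive curvature. The point $z_k$ belongs to $\Omega$ exactly when $k$ is not a hole. The four actions therefore move between adjacent sites, except that entering a hole resets the state to the fixed point $0$.

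**Many codes at one scale.** Suppose $\phi:\Omega\to\mathbb R^m$ is injective with gain at most $L$. We may assume $L\ge2$ and $\phi(0)=0$. The positive numbers $\beta(k)=\|\phi(z_k)\|$ differ by a factor of at most $L$ between adjacent sites that are not holes.

Fix a stage. Any two sites $k_I$ are joined by a path of length at most $4qt\,2^{t^2/2}$ along an even row and an even column. This path has no holes. By the pigeonhole principle, at least $2^{t^2/2}/(5qt)$ indices $I$ have $\beta(k_I)$ in one interval $[\beta_0,L\beta_0)$.

**Separating these codes.** Take two such indices, ordered so that some $o$ belongs to $I\setminus I'$. Move $o_1-1$ steps right, then $o_2$ steps up, then one step right. Starting from an even site, this word visits an odd site only at its end. It has length at most $2qt$, sends $z_{k_I}$ to $0$, and sends $z_{k_{I'}}$ to $z_{k_{I'}+o}$. Therefore

$$\|\phi(z_{k_I})-\phi(z_{k_{I'}})\|\ge L^{-2qt}\beta(k_{I'}+o)\ge L^{-4qt}\beta_0.$$

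All these codes lie in the ball of radius $L\beta_0$, so the volume bound gives

$$\frac{2^{t^2/2}}{5qt}\le\bigl(1+2L^{4qt+1}\bigr)^m.$$

Take base-two logarithms and divide by $t^2$. As $j\to\infty$, the left side tends to $1/2$. The right side tends to zero, because $q/t=1/(2j)$. This contradiction excludes every finite $m$ and $L$. □
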